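\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,cite}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Z}{{\bf Z}}
\newcommand{\Prob}{{\bf P}}
\title[Prescribing Stochastic and Ensemble Stability]{Prescribing Stochastic and Ensemble Stability in Spatial Games by Adding Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent {\bf Abstract}: We study the log-linear dynamics of symmetric two-player games played by nearest neighbors on a $d$-dimensional torus of side at least $23$. Take any $d\geq1$, any finite game, and any two of its strict symmetric Nash equilibria, $B\neq C$. We add $22$ strategies to the game so that $B$ becomes the only stochastically stable strategy on every such torus, while $C$ is ensemble stable at all sufficiently low noise levels $T$. The population passes from $B$ to $C$ when the number of players is of order $1/T$. These properties hold for an open set of payoff matrices, although no potential game has them. For the same games and low noise, we prove that the infinite system has exactly one stationary state.
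\vspace{3mm}

\noindent PACS: 02.50.Le, 05.50.+q
\vspace{3mm}

\noindent Keywords: spatial games, nonpotential games, stochastic stability, ensemble stability, interacting particle systems.

\section{Introduction}

A population whose members gain by coordinating with their neighbors can usually settle on any one of several conventions. Evolutionary game theory tries to predict which of them will be seen. In the standard lattice model \cite{blume,ellis1,young}, players revise their strategies one at a time. They choose a best response to their neighbors, except for rare mistakes whose probabilities are governed by a noise level $T$.

There are two ways to extract a prediction from the stationary state of this process. One may fix the number of players and send the noise to zero. The configurations that keep a positive probability are {\em stochastically stable} \cite{foya}. One may also fix a low noise level and let the population grow. A convention that is then followed by almost all players is {\em ensemble stable}.

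The second notion is due to Mi\c{e}kisz \cite{statmech}, who showed that it differs from the first. Using the method of Bricmont and Slawny \cite{brsl}, he analyzed a three-strategy potential game on $\Z^2$ in which two conventions, $B$ and $C$, are stochastically stable, but only $C$ is ensemble stable. This depends on an exact tie between payoffs. When the tie is slightly broken in favor of $B$, he proved that $C$ still prevails in a window of intermediate noise levels. Below that window both notions select $B$. Related results for three-player games are in \cite{physica}.

Two problems were posed in \cite{statmech} for games without a potential: to compare the two notions, and to construct stationary states. In \cite{statphys}, a disagreement between the notions was conjectured for a nonpotential game on the circle, at one special value of a payoff parameter. For comparison, in two-strategy games with global interactions the order of the two limits does not matter \cite{sandholm}.

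Here we show that, once strategies may be added to a game, the two predictions can be chosen independently of each other. We start with any dimension, any finite symmetric game, and any two distinct strict symmetric equilibria $B$ and $C$. We add $22$ strategies and keep the payoffs among the old ones. On every torus of side at least $23$, $B$ is then the only stochastically stable strategy. Nevertheless, at every sufficiently low noise level, almost all players in a large population use $C$. The window of \cite{statmech} thus extends down to zero noise. No tie is involved, and the conclusions survive all small changes of the payoffs.

We also find, up to a constant factor, the population size at which the outcome changes. It is $1/T$, which is only logarithmic in the inverse probability of a mistake. Finally, we construct the infinite-volume stationary state of these nonpotential games at low noise and prove that it is unique.

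The idea of steering equilibrium selection by adding strategies is not new. Myatt and Wallace \cite{wallace} and Kim and Wong \cite{kimwong} changed the stochastically stable equilibrium by adding dominated strategies, and Weidenholzer \cite{weiden} examined this for local interactions. Those results concern the zero-noise limit. One of our new strategies is a version of the bilingual option of \cite{goyal,oyama}. The others are cyclic phase labels, like those used to synchronize asynchronous automata \cite{nakamura}. We use them to create a transition which needs only one mistake but is exponentially unlikely in the number of players. A factor of this kind already appears in \cite[Theorem 3]{statphys}, where it comes from a tie in payoffs. Ours comes from the order in which players revise, so perturbing the payoffs does not remove it.

Section 2 describes the model. In Section 3, we recall both notions of stability and show what restricts them in potential games. Section 4 contains the construction and the main theorem. The infinite system is treated in Section 5, and Section 6 lists some open questions. The proofs of the theorems are in Appendices A--E.

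\section{Spatial Games with Log-linear Updating}

A symmetric two-player game is given by a finite set $S$ of strategies and a matrix $U$, where $U(r,s)$ is the payoff of $r$ against $s$. The matrix itself need not be symmetric. We call $s$ a {\em convention} if $(s,s)$ is a strict Nash equilibrium, that is, if $U(s,s)>U(r,s)$ for all $r\neq s$.

Players occupy the sites of the torus $\Lambda=(\Z/L\Z)^d$. There are $N=L^d$ of them and each has $q=2d$ nearest neighbors. A configuration is an element $X\in S^\Lambda$, and $X^s$ is the configuration in which everybody plays $s$. The {\em neighborhood} of a player is the list $\eta=(\eta_1,\dots,\eta_q)$ of the strategies of her neighbors. At each step, a player is drawn uniformly at random and adopts $r$ with probability
\begin{equation}\label{logit}
p^T(r|\eta)=\frac{\exp\big(\frac1T\sum_{i}U(r,\eta_i)\big)}{\sum_{r'\in S}\exp\big(\frac1T\sum_{i}U(r',\eta_i)\big)}.
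\end{equation}
This is the log-linear rule of \cite{blume}. The Markov chain is irreducible, so it has a unique stationary state $\mu^T_\Lambda$, which is translation invariant.

The stationary state is the same if players revise at the rings of independent Poisson clocks with a common rate. The continuous-time process is also well defined on $\Z^d$ \cite{liggett}.

\section{Stochastic and Ensemble Stability}

The first definition below is from \cite{foya} and the second is from \cite{statmech}.

\begin{defi}
A configuration $X\in S^\Lambda$ is {\bf stochastically stable} if $\lim_{T\to0}\mu^T_\Lambda(X)>0$.
\end{defi}

\begin{defi}
$X^s$ is {\bf $\epsilon$-ensemble stable} at the noise level $T$ if $\mu^T_\Lambda(X_i\neq s)<\epsilon$ for all $i\in\Lambda$ and all sufficiently large $L$. It is {\bf low-noise ensemble stable} if, for every $\epsilon>0$, this holds for all sufficiently small $T$.
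\end{defi}

A game has a {\em potential} if adding a constant to each column of $U$ can turn it into a symmetric matrix $V$ \cite{mon}. In that case $\mu^T_\Lambda(X)=e^{V(X)/T}/Z$, where $V(X)$ is the sum of $V(X_i,X_j)$ over the $dN$ bonds \cite{young}. The following elementary observation shows that, in such games, ensemble stability can only choose among stochastically stable conventions.

\begin{prop}\label{potential}
If $X^C$ is low-noise ensemble stable in a potential game, then it is stochastically stable on every torus with $L\geq3$.
\end{prop}

\noindent{\bf Proof}: Let $v$ be the largest entry of $V$. For even $L$, a checkerboard configuration has $V(X)=dNv$, so $T\log Z\geq dNv$. The entropy of $\mu^T_\Lambda$ is at most $N\log|S|$. Hence the mean potential per bond is at least $v-(T/d)\log|S|$. Let $L\to\infty$ and then $T\to0$. By ensemble stability this mean tends to $V(C,C)$, so $V(C,C)=v$. Therefore $X^C$ maximizes $V(X)$ on every torus. \qed

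\section{Prescribing Both Kinds of Stability}

We now describe games in which the conclusion of Proposition \ref{potential} fails.
\vspace{2mm}

\noindent{\bf Example 1}
\vspace{2mm}

\noindent Fix $d\geq1$ and a game $U_0$ on a finite set $S_0$, with two conventions $B\neq C$. Multiplying all payoffs by a positive number only changes the unit of $T$. We may therefore assume that $U_0(s,s)-U_0(r,s)\geq4q$ for every convention $s$ and every $r\neq s$. Let
$$S=S_0\cup\{D,A_0,A_1,\dots,A_{20}\}.$$
Indices of the $A_j$ are taken modulo $21$. We call the $A_j$ {\em active} and all other strategies {\em passive}.

We write payoffs as $U(r,s)=M_s-W(r,s)$ and call $W$ the loss. Put $M_s=U_0(s,s)$ if $s$ is a convention of $U_0$, put $M_s=4q+\max_rU_0(r,s)$ for the other $s\in S_0$, and put $M_s=0$ for the new strategies. For $r,s\in S_0$, let $W(r,s)=M_s-U_0(r,s)$, so that $U$ extends $U_0$. On $S_0\times S_0$ we then have $W(s,s)=0$ for conventions $s$, and all other entries are at least $4q$. Let $J$ be the largest of these entries and let $H=q(J+1)$.

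The column $D$ of $W$ is a copy of the column $C$. The remaining losses are as follows.
$$
\begin{array}{l|c|c|c}
 & s\in S_0\setminus\{B\} & s=B & s=A_k\\ \hline
r\in S_0 & \text{as above} & \text{as above} & 0\text{ if }r=B,\ \text{otherwise }H\\
r=D & 1 & 3 & H\\
r=A_j,\ 0\leq j\leq10 & 2 & 4 & -qH\text{ if }k=j-1,\ \text{otherwise }H\\
r=A_j,\ 11\leq j\leq20 & H & H & -1\text{ if }k=j-1,\ \text{otherwise }H
\end{array}
$$
Let $\mathcal U$ be the open set of all payoff matrices on $S$ whose entries differ from those of $U$ by less than $1/(8q)$.
\vspace{2mm}

Best responses in these games are easy to describe. For $0\leq j\leq10$, say that a neighborhood {\em enables} $A_j$ if at least one neighbor plays $A_{j-1}$. For $11\leq j\leq20$, say that it enables $A_j$ if all neighbors play $A_{j-1}$. Define a set $\Phi(\eta)\subset S$ by three rules.
\begin{itemize}
\item[(R1)] If some neighbor is active, then $\Phi(\eta)$ is the set of enabled strategies, or $\{B\}$ if none is enabled.
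\item[(R2)] If every neighbor plays $C$ or $D$, then $\Phi(\eta)=\{C\}$. If all neighbors play the same convention $s$ of $U_0$, then $\Phi(\eta)=\{s\}$.
\item[(R3)] In all other cases, $\Phi(\eta)=\{D\}$.
\end{itemize}

\begin{prop}\label{best}
Every game in $\mathcal U$ has the same conventions as $U_0$. Against any neighborhood $\eta$, each strategy outside $\Phi(\eta)$ earns at least $3/4$ less than some strategy in $\Phi(\eta)$.
\end{prop}

This is verified in Appendix A. The following theorem is our main result.

\begin{theo}\label{main}
Let $d\geq1$, let $B\neq C$ be conventions of a finite symmetric game $U_0$, and let $\mathcal U$ be as in Example 1. There are positive constants $a,c_1,c_2,T_0$, depending on these data, such that for every game in $\mathcal U$, every $T<T_0$, and every $L\geq23$,
\begin{align}
\mu^T_\Lambda(X^B)&\geq1-e^{-a/T} &&\text{if } N\leq c_1/T,\label{small}\\
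\mu^T_\Lambda(X_i=C)&\geq1-e^{-a/T}\ \text{ for all } i\in\Lambda &&\text{if } N\geq c_2/T.\label{large}
\end{align}
In particular, $X^B$ is the only stochastically stable configuration on every torus with $L\geq23$, and $X^C$ is low-noise ensemble stable.
\end{theo}

The proof is in Appendices A--D. Nothing is assumed about the relative merits of $B$ and $C$ in $U_0$. Either may be both payoff and risk dominant there. By Proposition \ref{potential}, no game in $\mathcal U$ has a potential.

Summing \eqref{large} over the sites gives $\mu^T_\Lambda(X^C)\geq1-e^{-a/(2T)}$ for $c_2/T\leq N\leq e^{a/(2T)}$. In this wide range the stationary state is still concentrated on one configuration, but that configuration is not the stochastically stable one.

Let us explain the mechanism informally. In the absence of active players, the strategy $D$ appears along every interface, advances, and leaves $C$ behind. Only active players can reverse this, since they leave $B$ behind when they disappear. Starting from a single $A_0$, an active group can expand ten times, contract ten times, and expand once more, returning to $A_0$. If revisions come in the right order, one mistake can therefore turn the whole torus into $X^B$. That mistake costs about $2q$, whereas any departure from $X^B$ costs at least about $3q$. This makes $X^B$ stochastically stable.

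The right order is unlikely, however. A line of descent has $q^{11}$ ways to pass through the eleven expansions. The ten contractions require unanimous neighborhoods, and we will show that the clocks permit them with probability at most $q^{-12}$. Active players thus die out quickly from any initial configuration. The chance that they eliminate $C$ is exponentially small in $N$, and this outweighs the difference in the costs of mistakes once $N$ is a large multiple of $1/T$.

\section{Stationary States of the Infinite System}

For a potential game, the thermodynamic limit can be studied through Gibbs states. No formula for $\mu^T_\Lambda$ is available in our games. Instead we construct the limit from the dynamics, by showing that the present strategy of a player does not depend on the distant past.

\begin{theo}\label{infinite}
The constants in Theorem \ref{main} can be chosen so that, for every game in $\mathcal U$ and every $T<T_0$, the continuous-time dynamics on $\Z^d$ has a unique stationary state $\mu^T$. The process converges weakly to $\mu^T$ from every initial configuration, and $\mu^T_\Lambda\to\mu^T$ locally as $L\to\infty$. Moreover, $\mu^T(X_i=C)\geq1-e^{-a/T}$ for all $i\in\Z^d$.
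\end{theo}

The proof is in Appendix E. In particular, the stochastically stable configuration does not give rise to any phase at low noise. An infinite population started from $X^B$ abandons it.

\section{Discussion}

We have shown that any two distinct conventions of a finite game can be made, respectively, stochastically stable and ensemble stable by adding a fixed number of strategies. This can be done in each dimension and for an open set of payoffs. Hence no general principle allows one to infer the behavior of a large population from stochastic stability, even when the same convention is stochastically stable on all large tori.

Our method needs additional strategies, and we have not tried to minimize their number. It does not decide whether such a robust reversal can occur with only three strategies when $d\geq2$. We have located the change from $B$ to $C$ only up to a constant factor. It would be interesting to know whether it takes place at a single value of $NT$.

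\appendix
\section{}

Here we prove Proposition \ref{best} and introduce the representation of the dynamics used in all the remaining proofs.
\vspace{2mm}

\noindent{\bf Proof of Proposition \ref{best}}: Replacing $U$ by another game in $\mathcal U$ changes any difference of total payoffs by less than $1/4$. For the second claim it is therefore enough to obtain a margin of $1$ in $U$. Let $w(r)=\sum_iW(r,\eta_i)$.

Suppose that all neighbors are passive. In the cases covered by (R2), the indicated strategy has $w=0$ and every other strategy has $w\geq q$. In the case (R3), we have $w(D)\leq3q$, while $w(r)\geq4q$ for $r\in S_0$ and $w(A_j)\geq w(D)+q$ for all $j$.

Suppose now that some neighbor is active. We have $0\leq w(B)\leq qJ$. If $r\neq B$ is passive, or if $r=A_j$ with $j\leq10$ is not enabled, then one term of $w(r)$ equals $H$ and none is negative. If $r=A_j$ with $j\geq11$ is not enabled, then one term equals $H$ and the others are at least $-1$. In all these cases $w(r)\geq H-q+1\geq w(B)+1$. An enabled strategy has $w\leq-qH+(q-1)H=-H$ or $w=-q$, so it beats $B$ by more than $1$. This proves the second claim.

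For the first claim, a convention $s$ of $U_0$ has $W(s,s)=0$, and all other entries of its column are at least $1$. Any other $s\in S_0$ is beaten in its own column by $D$. Likewise $D$ is beaten by $C$, and $A_k$ by $B$. All these margins are at least $1$, so they persist in $\mathcal U$. \qed
\vspace{2mm}

From now on we fix a game in $\mathcal U$ and take $T$ sufficiently small. All constants are independent of this game, of $T$, and of $L$. There is $b>0$ such that, for all $\eta$,
\begin{equation}\label{rates}
p^T(S\setminus\Phi(\eta)|\eta)\leq\rho_0:=|S|e^{-3/(4T)},\qquad p^T(D|\eta)\geq\delta_0:=e^{-b/T}.
\end{equation}
The table of losses also gives
\begin{equation}\label{exit}
1-p^T(B|B,\dots,B)\leq|S|e^{-(3q-1/4)/T},
\end{equation}
and, whenever $\eta$ consists of passive strategies other than $B$,
\begin{equation}\label{seed}
p^T(A_0|\eta)\geq|S|^{-1}e^{-(2q+1/4)/T}.
\end{equation}

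We may assume that $\rho_0+\delta_0\leq1/2$. By \eqref{rates},
$$p^T(\cdot|\eta)=(1-\rho_0-\delta_0)\,g(\cdot|\eta)+\rho_0\,g'(\cdot|\eta)+\delta_0{\bf 1}_D,$$
where $g$ and $g'$ are probability distributions and $g(\cdot|\eta)$ is supported on $\Phi(\eta)$. Let the clocks ring at rate $(1-\rho_0-\delta_0)^{-1}\leq2$. As in the usual graphical construction \cite{liggett,durrett}, each site then carries three independent Poisson processes of {\em marks}:
\begin{itemize}
\item {\em regular marks}, of rate $1$, which write a strategy in $\Phi(\eta)$ drawn from $g$;
\item {\em faults}, of rate $\rho\leq2\rho_0$, which write a strategy drawn from $g'$;
\item {\em births}, of rate $\delta\in[\delta_0,2\delta_0]$, which write $D$.
\end{itemize}
Each mark carries an independent uniform variable, which together with $\eta$ determines what is written.

An {\em evolution in a space-time region} is any trajectory of configurations that obeys the marks inside this region. Its initial values and its behavior outside the region are arbitrary.

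\section{}

We show here that active players die out and that $C$ then spreads. The lattice is either $\Z^d$ or a torus with $L\geq23$. We write $\Delta(x,n)$ for the set of sites at graph distance at most $n$ from $x$.

Let $u=(x,t)$ be a regular mark. Its {\em parent} at a neighbor $y$ of $x$ is the last regular mark at $y$ before time $t$. A {\em descent} of length $m$ from $u$ is a sequence $u=v_0,v_1,\dots,v_m$ in which each mark is a parent of the preceding one. There are $q^m$ of them, one for each sequence of directions.

We call $u$ {\em coherent} if no mark is the endpoint of two descents from $u$ whose lengths are different and at most $10$. The {\em root} of $u$ is the earliest endpoint of a descent of length $10$ from $u$. These notions involve only the positions of regular marks. In the next two lemmas, $u$ is a regular mark placed at a fixed point.

\begin{lem}\label{coherent}
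The probability that $u$ is coherent is at most $q^{-12}$.
\end{lem}

\noindent{\bf Proof}: Let $v=(z,s)$ be a regular mark. Let $(y',s')$ be the earliest of its $q$ parents and $(y'',s'')$ the latest. Say that $v$ {\em passes} if $z$ has no regular mark in $(s',s'')$.

Suppose that $v$ does not pass. The parent of $(y'',s'')$ at $z$ then has its time in $(s',s'')$, and the parent of that mark at $y'$ is $(y',s')$. So $(y',s')$ is reached from $v$ by descents of lengths $1$ and $3$. Consequently, if $u$ is coherent, then the endpoint of every descent of length at most $7$ from $u$ passes.

Read time backwards from $s$, and wait until the first neighbor of $z$ has a regular mark. From then on, $v$ passes exactly when $z$ is the last to have a regular mark among $z$ and the other $q-1$ neighbors. This has probability $1/q$.

Let $v^*$ be the parent of $(y',s')$ at $z$. It is reached from $v$ by a descent of length $2$. By the strong Markov property, the events that $v,v^*,v^{**},\dots$ pass are independent. They depend only on the regular marks in the star $\Delta(z,1)$ before time $s$.

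For $|i|\leq2$, let $v^i$ be the endpoint of the straight descent from $u=(x,t)$ to the site $x+3ie_1$. We test the sequence starting at $v^i$ as long as the total length of the descent is at most $7$. The lengths are $0,2,4,6$ for $i=0$, they are $3,5,7$ for $i=\pm1$, and $6$ for $i=\pm2$. This gives $12$ tests.

It remains to check that the five sequences are independent. The five stars are disjoint. In reversed time $\tau$, the time $\tau_i$ of $v^i$ is a stopping time. Let $f_i\leq0$ be a bounded function of bounded support on $\Delta(x+3ie_1,1)\times(0,\infty)$. Put $f(y,\tau)=f_i(y,\tau-\tau_i)$ if $y$ is in the $i$th star and $\tau>\tau_i$, and put $f=0$ otherwise. The function $f$ is predictable, and $\sum_y\int(e^{f}-1)\,d\tau$ is not random. The exponential martingale of the Poisson process, which is bounded here, gives
$${\bf E}\exp\Big(\sum_{\text{regular marks}}f\Big)=\prod_i\exp\Big(\sum_y\int_0^\infty(e^{f_i(y,\tau)}-1)\,d\tau\Big).$$
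Hence the regular marks in the five stars, seen from the times $\tau_i$, form independent Poisson processes. All twelve tests are passed with probability $q^{-12}$. \qed
\vspace{2mm}

A {\em pedigree} of length $n$ for $u$ is a sequence of coherent marks $u_1,\dots,u_n$ with two properties. The mark $u_1$ ends a descent of length at most $20$ from $u$, and each $u_{i+1}$ ends a descent of length $11$ from the root of $u_i$.

Fix an integer $\lambda\geq62\log(2q)$. We call $u=(x,t)$ {\em $n$-safe} if every descent of length $30n$ from $u$ ends after time $t-\lambda n$, and $u$ has no pedigree of length $n$. A pedigree involves only descents from $u$ of length at most $20+21(n-1)+10\leq30n$. Safety is therefore determined by the regular marks in
$$Q=\Delta(x,30n)\times[t-\lambda n,t].$$

\begin{lem}\label{safe}
The probability that $u$ is not $n$-safe is at most $2q^{10-n}$. If $u$ is $n$-safe and $Q$ contains no fault, then $u$ writes a passive strategy in every evolution in $Q$.
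\end{lem}

\noindent{\bf Proof}: The duration of a descent with given directions is a sum of independent exponential variables of mean $1$. By the exponential Chebyshev inequality, the first condition of safety fails with probability at most $q^{30n}2^{30n}e^{-\lambda n/2}\leq q^{-n}$.

There are at most $q^{21}q^{11(n-1)}$ choices for the directions of the descents that link a pedigree together. Fix one choice. In reversed time, the times of $u_i$ and of its root are stopping times. Whether $u_i$ is coherent is known by the time its root is reached, hence before $u_{i+1}$ is reached. By the strong Markov property and Lemma \ref{coherent}, all $n$ marks are coherent with probability at most $q^{-12n}$. A pedigree thus exists with probability at most $q^{10-n}$.

For the second claim, suppose that a regular mark $v$ writes $A_j$, and that $v$ ends a descent of length less than $30n$ from $u$. Then $A_j$ is enabled, so $A_{j-1}$ is played by one neighbor if $j\leq10$ and by all neighbors if $j\geq11$. The parent of $v$ at such a neighbor lies in $Q$. That neighbor has had no fault since then. It has had no birth either, or it would be playing $D$. Hence the parent wrote $A_{j-1}$.

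Now assume that $u$ writes an active strategy. Then some descent of length at most $20$ from $u$ ends at a mark $u_1$ that writes $A_{20}$. Every descent of length $m\leq10$ from $u_1$ ends at a mark that writes $A_{20-m}$. So $u_1$ is coherent and its root writes $A_{10}$. Some descent of length $11$ from the root ends at a mark $u_2$ that again writes $A_{20}$. Continuing in this way we obtain a pedigree of length $n$, which contradicts safety. \qed
\vspace{2mm}

Two adjacent sites that both play strategies from $\{C,D\}$ will be called a {\em couple}. A site is {\em settled} if its last mark is either a birth or a regular mark that wrote $C$. Two evolutions with the same marks agree wherever both are settled.

\begin{prop}\label{good}
There are $\kappa,c>0$, depending only on $d$, with the following property. For every site $x$, time $t$, and integer $n\geq1$, there is an event $G_n(x,t)$, determined by the positions of the regular marks and faults in the region $\Delta(x,32n)\times[t-2\lambda n,t+3\lambda n]$, such that
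\begin{equation}\label{bad}
1-\Prob(G_n(x,t))\leq\kappa e^{-cn}+\kappa\rho n^{d+1}.
\end{equation}
On this event the region contains no fault, and every evolution in the region has the following properties during $[t,t+3\lambda n]$.
\begin{itemize}
\item[(a)] All players in $\Delta(x,n+1)$ are passive.
\item[(b)] A couple in $\Delta(x,n)$ remains a couple.
\item[(c)] If $\Delta(x,n)$ contains a couple at some time in $[t,t+\lambda n]$, then all sites of $\Delta(x,n-1)$ are settled at time $t+3\lambda n$.
\item[(d)] For some integer $i$ with $0\leq i<\lambda n$, neither $x$ nor $x+e_1$ has a regular mark in $[t+i,t+i+1]$.
\end{itemize}
\end{prop}

\noindent{\bf Proof}: For each ordered pair of sites in $\Delta(x,n)$, fix a walk of length at most $2n$ from the first to the second inside $\Delta(x,n)$. Let $G_n(x,t)$ be the event that the region contains no fault, that (d) holds, and that
\begin{itemize}
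\item[(i)] every site of $\Delta(x,n+1)$ has a regular mark in $[t-\lambda n,t]$ and another in $[t+2\lambda n,t+3\lambda n]$;
\item[(ii)] every regular mark in $\Delta(x,n+1)\times[t-\lambda n,t+3\lambda n]$ is $n$-safe;
\item[(iii)] the successive sites of each fixed walk have regular marks at increasing times in $[t+\lambda n,t+2\lambda n]$.
\end{itemize}
The probability of a fault in the region is $O(\rho n^{d+1})$. Condition (d) fails with probability $(1-e^{-2})^{\lambda n}$, and (i) with probability at most $2(2n+3)^de^{-\lambda n}$. By Lemma \ref{safe} and the Mecke formula, the expected number of marks violating (ii) is at most $4\lambda n(2n+3)^d\cdot2q^{10-n}$. Condition (iii) fails with probability at most $(2n+1)^{2d}2^{2n+1}e^{-\lambda n/2}$. This proves \eqref{bad}.

By (i) and (ii), throughout $[t,t+3\lambda n]$ the last mark at a site of $\Delta(x,n+1)$ is either a birth or a safe regular mark. Lemma \ref{safe} gives (a).

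If a player has only passive neighbors and one of them plays $C$ or $D$, then by (R2) and (R3) a regular mark writes $C$ or $D$. So does a birth. This proves (b). It also shows that a site of $\Delta(x,n)$ adjacent to a couple in $\Delta(x,n)$ belongs to such a couple from its next regular mark on. Under the hypothesis of (c), condition (iii) then implies that all of $\Delta(x,n)$ plays $C$ or $D$ from time $t+2\lambda n$ on. After that time every regular mark in $\Delta(x,n-1)$ writes $C$, and (c) follows from (i). \qed

\section{}

Here we prove \eqref{small}. As in Ellison's radius--coradius method \cite{ellis2}, we compare the rate of leaving $X^B$ with the time needed to return. We must also keep track of the dependence on $N$. Throughout this appendix $N\leq1/T$, so that $(\rho+\delta)L\leq1$ for small $T$. The letter $K$ stands for constants whose values may change from line to line.

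\begin{lem}\label{sweep}
Suppose that one player uses $A_0$ and all others are passive. With probability at least $e^{-KN}$, the process reaches $X^B$ within time $65dL$.
\end{lem}

\noindent{\bf Proof}: Place the active player at the origin. Define the {\em levels}
$$\Pi_h=\{y\in\Lambda:\ y_1+\dots+y_d\equiv h \bmod L\}.$$
A site of $\Pi_h$ has $d$ neighbors in $\Pi_{h-1}$ and $d$ in $\Pi_{h+1}$. Let $\mathcal N(Y)$ be the set of all neighbors of sites of $Y$. Call $A_{20},A_0,\dots,A_9$ {\em infectious} and $A_{10},\dots,A_{19}$ {\em inert}. An inert strategy enables its successor only when all neighbors play it. We first give a schedule of regular marks that leads to $X^B$, and then estimate its probability.

{\em One cycle.} Suppose that a nonempty set $Y\subset\Pi_h$ plays $A_0$ and that all other infectious sites lie in $\mathcal N(Y)$. Put $Y_0=Y$ and $Y_j=\mathcal N(Y_{j-1})$. Then $Y_{j-1}\subset Y_{j+1}$. For $j\leq10$, the set $Y_j$ lies in the levels $h-j,h-j+2,\dots,h+j$. Since $L\geq23$, it contains no two adjacent sites.

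In stage $j=1,\dots,10$, we revise the sites of $Y_j$. By induction, before this stage $Y_{j-1}$ plays $A_{j-1}$ and all infectious sites lie in $Y_{j-1}\cup Y_j$. A site of $Y_j$ thus sees $A_{j-1}$ and no other infectious strategy, and it adopts $A_j$.

In stage $j=11,\dots,20$, we revise the sites of $Y_{20-j}$. All their neighbors lie in $Y_{21-j}$ and play $A_{j-1}$, so they adopt $A_j$. After stage $19$, all sites of $Y_9\cup Y_{10}$ are inert and no site is infectious. After stage $20$, the infectious sites are exactly those of $Y$, and they play $A_{20}$.

In stage $21$, we revise either $Y'=\mathcal N(Y)\cap\Pi_{h+1}$ or $Y'=\mathcal N(Y)\cap\Pi_{h-1}$, and speak of an upward or a downward cycle. These sites adopt $A_0$. Since $Y\subset\mathcal N(Y')$, a new cycle can start from $Y'$.

{\em Filling one level.} Start with $Y=\{0\}$ and alternate upward and downward cycles. Each pair of cycles replaces $Y$ by $Y+\{e_i-e_j:1\leq i,j\leq d\}$. After $dL$ pairs we have $Y=\Pi_0$. So far, all active sites lie in the levels $-10,\dots,11$.

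{\em Sweeping the torus.} Next perform upward cycles from $Y=\Pi_h$ for $h=0,1,\dots,L-21$. Now $Y_9\cup Y_{10}$ is the union of the levels $h-10,\dots,h+10$. After stage $19$ of each cycle, insert a stage that revises $\Pi_{h-10}$. Its sites have inert neighbors above and passive neighbors below, so they adopt $B$ by (R1). For $h\geq1$, the levels $-10,\dots,h-11$ therefore play $B$ when cycle $h$ begins.

In the last cycle, omit stages $20$ and $21$, and revise instead the levels $h-9,\dots,h+10$ in increasing order. Each revised site sees $B$ below, and $B$ or inert strategies above, so it adopts $B$. Since $h+10=L-11$, the result is $X^B$. The whole schedule has at most $42dL+22L+21\leq65dL$ stages.

{\em The probability.} Give each stage one unit of time. During a cycle that starts in $\Pi_h$, call the sites of $\Pi_{h-12},\dots,\Pi_{h+12}$ and of $\Pi_{-10}$ {\em guarded}. We require that there be no births or faults anywhere. We also require that, in each stage, a guarded site have exactly one regular mark if it is scheduled for revision, and none otherwise.

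Regular marks at unguarded sites do no harm. Active sites always lie in the levels $h-11,\dots,h+11$, so an unguarded site has only passive neighbors and stays passive. An unguarded site in a level already converted to $B$ has all its neighbors in such levels, so it keeps $B$.

There are at most $26L^{d-1}$ guarded sites in each stage, and each meets its requirement with probability $e^{-1}$. The whole event therefore has probability at least
$$\exp\big(-65dL\,[\,26L^{d-1}+(\rho+\delta)N\,]\big)\geq e^{-KN}.$$
This proves the lemma. \qed
\vspace{2mm}

\noindent{\bf Proof of \eqref{small}}: Start from any configuration. Apply Proposition \ref{good} with $n$ equal to a large fixed multiple of $N$, so that $\Delta(0,n)=\Lambda$. Since $N\leq1/T$, the bound \eqref{bad} is below $1/2$ for small $T$. By (a), after time $2\lambda n$ all players are passive with probability at least $1/2$.

If this passive configuration is not $X^B$, choose a site $x$ that does not play $B$. With probability at least $e^{-2N}$, the only marks in the next unit of time are one regular mark at each neighbor of $x$. By (R2) and (R3), these neighbors then play passive strategies other than $B$. By \eqref{seed}, with probability at least $e^{-2N}|S|^{-1}e^{-(2q+1/4)/T}$, the only mark in the following unit of time is at $x$ and writes $A_0$. Lemma \ref{sweep} now applies.

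Thus, from any configuration, $X^B$ is reached within time $KN$ with probability at least $e^{-KN-(2q+1/4)/T}$. By repeated trials, the mean hitting time of $X^B$ is at most $e^{KN+(2q+1/4)/T}$.

The ratio $\mu^T_\Lambda(X\neq X^B)/\mu^T_\Lambda(X^B)$ equals the rate of leaving $X^B$ times the mean duration of an excursion. By \eqref{exit} and $q\geq2$,
$$\mu^T_\Lambda(X\neq X^B)\leq2N|S|e^{-(3q-1/4)/T}\,e^{KN+(2q+1/4)/T}\leq e^{K'N-1/T}$$
for some constant $K'\geq1$. This gives \eqref{small} with $c_1=1/(2K')$ and any $a\leq1/2$. \qed

\section{}

We prove \eqref{large} by a block argument \cite{durrett}. The blocks are arranged along a path that winds through the torus, a device used for the contact process in a finite box \cite{mountford}. The next lemma is the Lipschitz surface construction of Dirr, Dondl, Grimmett, Holroyd, and Scheutzow \cite{dirr}. We include its short proof because our blocks are not independent.

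Let $\theta=1/(40\cdot25^{d+1})$. Suppose that the points of $\{1,2,\dots\}\times\Z$ are randomly declared good or bad, and that for every finite set $F$,
\begin{equation}\label{peierls}
\Prob(\text{all elements of }F\text{ are bad})\leq\theta^{|F|}.
\end{equation}
An {\em admissible walk} starts at any point $(1,k)$. It may step up from $(j,k)$ to $(j+1,k)$ if $(j,k)$ is bad. It may step down from $(j,k)$ to $(j-1,k\pm1)$ whenever $j\geq2$. Let $f(k)$ be the supremum of those $j$ for which $(j,k)$ can be reached by an admissible walk.

\begin{lem}\label{lipschitz}
For every integer $h\geq1$, $\Prob(f(k)>h)\leq e^{-h}$. Almost surely, for all $k$, the point $(f(k),k)$ is good and $|f(k+1)-f(k)|\leq1$.
\end{lem}

\noindent{\bf Proof}: If $(m+1,k)$ can be reached, it can be reached by a self-avoiding walk. Such a walk has $v$ steps down and $m+v$ steps up, for some $v\geq0$, and its upward steps start at distinct bad points. The walk is determined by its endpoint and its sequence of steps. Therefore
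$$\Prob(f(k)>h)\leq\sum_{m\geq h}\sum_{v\geq0}3^{m+2v}\theta^{m+v}\leq2(3\theta)^h\leq e^{-h}.$$
In particular $f$ is finite. The point $(f(k),k)$ is good, for otherwise a walk could step higher. The downward steps give $f(k\pm1)\geq f(k)-1$. \qed
\vspace{2mm}

Let $\ell$ be a large integer and let $n=4d\ell$. The {\em anchors} are the sites $\ell z$, where $z\in\Z^d$ on the infinite lattice and $z\in\{0,\dots,\lfloor L/\ell\rfloor-1\}^d$ on the torus. A {\em block} is a pair $(x,k)$ of an anchor and an integer. Its time interval is $[3\lambda nk,3\lambda n(k+1))$. The block is {\em good} if $G_n(x,3\lambda nk)$ occurs, and {\em bad} otherwise.

The region that determines whether a block is good meets the regions of at most $m_d$ blocks, where $m_d$ depends on $d$ but not on $\ell$ or $L$. Any finite set $F$ of blocks thus contains at least $|F|/m_d$ blocks with pairwise disjoint regions. We fix $\ell$ so large, and then $T_0$ so small, that the bound \eqref{bad} is at most $\theta^{m_d}$. Then \eqref{peierls} holds for all finite sets of blocks.

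A good block $(x,k)$ is {\em seeded} if both $x$ and $x+e_1$ have a birth in the first unit interval provided by Proposition \ref{good}(d). These two sites form a couple at the end of that interval. Conditionally on all regular marks and faults, good blocks with different time indices are seeded independently, each with probability $(1-e^{-\delta})^2\geq\delta^2/4$.

A {\em chain} is a sequence of good blocks with consecutive time indices, in which consecutive anchors are at distance at most $\ell$. Since $\ell+1\leq n-1$, Proposition \ref{good}(c) and induction give the following statement.
\begin{itemize}
\item[$(*)$] Suppose that the earliest block of a chain is seeded. Then, for each block $(x,k)$ of the chain, all sites of $\Delta(x,n-1)$ are settled at time $3\lambda n(k+1)$. This holds for every evolution in the union of the regions of these blocks.
\end{itemize}
\vspace{2mm}

\noindent{\bf Proof of \eqref{large}}: Put $c_2=(3b+1)(2\ell)^d$ and suppose that $N\geq c_2/T$, with $T\leq1$. Then $L\geq\ell$, and the number $M$ of anchors satisfies
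$$M\geq N/(2\ell)^d\geq(3b+1)/T.$$
List the anchors as $x_1=0,x_2,\dots,x_M$, so that consecutive ones are at distance $\ell$. Declare the point $(j,k)$ good if $j>M$ or if the block $(x_j,k)$ is good. Let $f$ be given by Lemma \ref{lipschitz}. Consider the stationary process, defined for all real times.

Put $R=\lceil\delta^{-3}\rceil\leq2e^{3b/T}$ and $h=\lceil1/T\rceil$. Except with probability $Re^{-M}+e^{-h}\leq3e^{-1/T}$, we have $f(k)\leq M$ for $-R\leq k\leq-1$, and also $f(-1)\leq h$. The blocks $(x_{f(k)},k)$, $-R\leq k\leq-1$, then form a chain. It is determined by the regular marks and faults, so the conditional probability that none of its blocks is seeded is at most
$$(1-\delta^2/4)^R\leq e^{-1/(4\delta)}\leq4\delta.$$

If one of them is seeded, then by $(*)$ there is a couple in $\Delta(0,n')$ at time $0$, where $n'=h\ell+1$. If $G_{n'}(0,0)$ also occurs, the origin is settled at time $3\lambda n'$. It then plays $C$ unless its last mark is a birth, an event of probability at most $\delta$. By stationarity,
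$$\mu^T_\Lambda(X_0\neq C)\leq3e^{-1/T}+5\delta+\kappa e^{-cn'}+\kappa\rho\,(n')^{d+1}.$$
Here $n'$ is of order $1/T$, while $\rho$ and $\delta$ are exponentially small in $1/T$. The right side is therefore at most $e^{-a/T}$ for a suitable $a>0$ and all small $T$. Translation invariance gives \eqref{large}, and the proof of Theorem \ref{main} is complete. \qed

\section{}

Here we prove Theorem \ref{infinite} by coupling from the past \cite{propp}. We show that the places where the marks fail to force the configuration form finite islands in space-time. A similar picture is known for noisy cellular automata of Toom's type; see \cite{taati}. We use the blocks of Appendix D on $\Z^d$ and identify $(\ell z,k)$ with $(z,k)\in\Z^{d+1}$. Distances between blocks are measured in the maximum norm, and blocks at distance $1$ are adjacent.

Given an anchor $x$, apply Lemma \ref{lipschitz} to the blocks $(x+(j-1)\ell e_1,k)$, $j\geq1$, $k\in\Z$. Call the resulting function $f_x$. We say that the block $(x,k)$ is {\em sheltered} if $f_x(k)=1$. The {\em cell} of this block is the product of $x+\{0,\dots,\ell-1\}^d$ and its time interval. The cells partition space-time.

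\begin{lem}\label{cell}
Almost surely, for every sheltered block there is a bounded space-time region such that all evolutions in this region agree throughout the cell of the block.
\end{lem}

\noindent{\bf Proof}: If $(x,k)$ is sheltered, the graph of $f_x$ provides a chain that ends at $(x,k)$ and extends infinitely far into the past. Almost surely it contains a seeded block with time index less than $k$. Take the union of the regions of the blocks of the chain from that one to $(x,k)$, and consider any evolution in it.

We apply $(*)$ to the block preceding $(x,k)$. Since $\ell+d\ell\leq n-1$, all sites of $\Delta(x,d\ell)$ are settled at time $3\lambda nk$. By Proposition \ref{good}(b), they play $C$ or $D$ throughout the time interval of $(x,k)$. This ball contains the sites of the cell and all their neighbors. Hence every regular mark in the cell writes $C$. The cell contains no faults, so its sites remain settled. \qed

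\begin{lem}\label{islands}
Almost surely, all connected clusters of unsheltered blocks are finite.
\end{lem}

\noindent{\bf Proof}: Suppose that $w=(x,k)$ is unsheltered. Then a self-avoiding admissible walk reaches some $(j,k)$ with $j\geq2$. It has $r\geq1$ steps up and fewer than $r$ steps down. Its upward steps start at $r$ distinct bad blocks, all within distance $r$ of $w$. We call this set a {\em witness} of radius $r$ for $w$. For given $w$ and $r$, it is determined by a sequence of fewer than $2r$ steps, so there are at most $9^r$ possible witnesses.

Suppose that a path of unsheltered blocks leads from a fixed block $w_0$ to distance $R$ from it. For each block on the path choose a witness, and consider the cube of the same radius centered at that block. Go through these cubes in order of decreasing radius, keeping each one that is disjoint from those already kept. Every block of the path is then within distance $2r$ of the center of some kept cube, where $r$ is the radius of that cube.

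Following the path and erasing loops, we obtain disjoint cubes with centers $w_1,\dots,w_p$ and radii $r_1,\dots,r_p$ such that
$$|w_1-w_0|\leq2r_1,\qquad|w_{i+1}-w_i|\leq2r_i+2r_{i+1}+1,$$
and the end of the path is within $2r_p$ of $w_p$. Thus $m=\sum_ir_i$ is at least $R/5$.

For given $m$, there are at most $2^m$ sequences of radii. For each of them, the number of sequences of centers is at most
$$(4r_1+1)^{d+1}\prod_{i<p}(4r_i+4r_{i+1}+3)^{d+1}\leq25^{(d+1)m},$$
and there are at most $9^m$ choices of witnesses. The witnesses are disjoint, so together they contain $m$ bad blocks. By \eqref{peierls}, the probability that such a path exists is at most
$$\sum_{m\geq R/5}\big(18\cdot25^{d+1}\theta\big)^m\leq\sum_{m\geq R/5}2^{-m}.$$
This tends to zero as $R\to\infty$. \qed
\vspace{2mm}

\noindent{\bf Proof of Theorem \ref{infinite}}: Fix a site $y$. We claim that almost surely there is a bounded space-time box such that all evolutions in this box agree at $(y,0)$. If the block whose cell contains $(y,0)$ is sheltered, this is Lemma \ref{cell}. Otherwise let $\Gamma$ be its cluster of unsheltered blocks, which is finite by Lemma \ref{islands}. Take a box containing the cells of $\Gamma$ and the regions given by Lemma \ref{cell} for all sheltered blocks adjacent to $\Gamma$.

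Suppose that two evolutions in this box disagree at $(y,0)$. Going back in time, the disagreement persists until we meet a mark at $y$. At that mark the evolutions must disagree at a neighbor of $y$, and we continue from there. The resulting path cannot enter the cell of a sheltered block adjacent to $\Gamma$, because the evolutions agree in those cells. Nor can it stay in the cells of $\Gamma$, which cover a bounded time interval and contain finitely many marks. This contradiction proves the claim.

Let $\xi_y$ be the common value at $(y,0)$, and let $\mu^T$ be the law of $(\xi_y)_{y\in\Z^d}$. A process started at time $-t$ from any configuration agrees with $\xi$ at time $0$ on any given finite set of sites, once $t$ is large enough. Its law therefore converges to $\mu^T$. Since the process is Feller, $\mu^T$ is stationary, and the convergence shows that there is no other stationary state.

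Finally, drive the stationary process on the torus by the marks in a cube of side $L$ centered at the origin, and extend it periodically to $\Z^d$. With probability tending to one as $L\to\infty$, it is an evolution in the box associated with $y$, and so it equals $\xi_y$ at $(y,0)$. Hence $\mu^T_\Lambda\to\mu^T$ locally. The bound on $\mu^T(X_i=C)$ now follows from \eqref{large}. \qed

\end{document}
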